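# The Epoch Complexity of Global Contrastive Learning: Batch Size Sets the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast the global contrastive objective can be optimized with neither a large batch nor a dictionary of features. SogCLR, the algorithm introduced for this purpose, is guaranteed to reach gradient norm $\epsilon$ in $O(\epsilon^{-4})$ epochs, up to an error floor proportional to the inconsistency $\delta$ between augmentations. We show that on large datasets the optimal number of epochs at batch size $B$ is $\widetilde\Theta(\epsilon^{-B/(B-1)})$, and that the optimal error floor is $\Theta(\delta^{B-1})$. Thus the batch size sets the exponent of the convergence rate. The lower bounds hold for all randomized algorithms that access the encoder through in-batch similarities and their gradients, even with unlimited memory. They are attained by a new algorithm, TeleCLR, which stores $B-1$ scalars per image and makes their errors multiply. We also find the optimal exponent when every individual similarity is smooth: it is $2B/(2B-1)$.

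## 1 Introduction

Contrastive methods such as SimCLR [3] compare each augmented image with the other images in its batch, and they work best when the batch is large. Yuan et al. [22] explained this through a global contrastive objective, in which each image is compared with the whole dataset. The gradient of this objective contains the reciprocal of a normalizer, which a small batch estimates with a bias.

Their algorithm, SogCLR, tracks the normalizer with one scalar per image, and its analysis leaves two costs. First, a scalar is refreshed only about once per epoch, so the model must move slowly and the iteration bound grows with the dataset size $n$. Second, the scalar belongs to an image, whereas the normalizer belongs to an augmented view, which leaves an error floor. Later papers identify these as the main limitations of the approach [18, 21].

It has been unclear whether these costs come from the algorithm or from small-batch training itself. In this paper, we settle this for large datasets. Treating the temperature and the batch size $B$ as constants, our contributions are as follows.

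- We prove that every dictionary-free algorithm needs $\widetilde\Omega(\epsilon^{-B/(B-1)})$ epochs to find an $\epsilon$-stationary point, even if augmentations are perfectly consistent. Under epoch-based data loading, the factor $n/B$ in the iteration count therefore cannot be removed.
- We prove that no such algorithm can guarantee a gradient norm below $\Omega(\delta^{B-1})$, however long it runs. Some consistency assumption is therefore necessary.
- We propose TeleCLR, which matches both bounds. It needs $\widetilde O(\epsilon^{-2})$ epochs at $B=2$ and $\widetilde O(\epsilon^{-3/2})$ at $B=3$. Under the consistency assumption of [22], any $B\ge3$ squares the error floor of SogCLR.
- We extend the results to the second global objective of [22] and to individually smooth similarities. We also show that the number of epochs drops from about $1/\epsilon$ to one when $B$ reaches the order of $\log(1/\epsilon)$.

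Finally, we note that $(p+1)/p$ is the optimal exponent for $p$-th order methods in smooth non-convex optimization [2]. Our exponent is the case $p=B-1$, so each additional image in the batch acts like one more derivative.

## 2 Related Work

**Per-image estimators.** SogCLR [22] belongs to finite-sum coupled compositional optimization, for which SOX [16] needs $O(n\epsilon^{-4})$ samples. With smooth inner samples, MSVR [10, 11] needs $O(n\epsilon^{-3})$. These bounds amount to $O(\epsilon^{-4})$ and $O(\epsilon^{-3})$ epochs. They hold for every $n$ under independent sampling, while we treat large $n$ under a shuffling data loader. SCENT [19] covers convex problems. In none of these results does the exponent depend on the batch size.

**Methods with stronger access.** Multilevel Monte Carlo [9] and extrapolation [7] avoid the dependence on $n$ by letting the number of inner samples for one anchor grow with $1/\epsilon$. EMC$^2$ [21] re-encodes stored negatives, and MoCo [6] and NeuCLIP [18] carry feature vectors between batches. Our lower bounds show that some additional access of this kind is needed to beat our rates.

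**Lower bounds.** Wang and Yang [17] prove lower bounds for convex coupled problems within a block-coordinate update scheme. Ours are non-convex, place no restriction on the updates, and use contrastive objectives with unit-norm features.

**Techniques.** Our hard instance uses the chains and smooth progress indicators of [1, 2]. Revealing one link per round goes back to [13], and hiding a dense sign vector in each link appears in [14]. Periodic hard functions appear in [8]. Moment matching is standard in property estimation [20], and Chebyshev nodes are used for it in [12]. On the algorithmic side, stochastic Neumann series [5] and linear recursions that track an inverse [4] are known from bilevel optimization.

## 3 The Epoch Complexity of the Global Contrastive Objective

**Notations.** There are $n$ images, and $n$ is a multiple of the batch size $B\ge2$. A *view* is a random augmentation of an image. The encoder $E(w;\cdot)$, with $w\in\mathbb R^d$, outputs unit vectors. For a temperature $\tau\in(0,1]$, let $\kappa=e^{2/\tau}$ and
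$$s(w;a,z)=E(w;a)^\top E(w;z),\qquad k(w;a,z)=e^{(s(w;a,z)-1)/\tau}\in[1/\kappa,1].$$
We write $z\sim\mathcal S_i$ for a view of a uniformly random image other than $i$. The normalizer of a view $a$ of image $i$ is $g(w;a)=\mathbb E_{z\sim\mathcal S_i}k(w;a,z)$. Up to an additive constant, and without its stabilizing offset, the V1 objective of [22] is
$$F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w)=\mathbb E_{a,a'}\big[-s(w;a,a')+\tau\ln g(w;a)\big],$$
where $a,a'$ are independent views of image $i$. The values of $F$ lie in an interval of length $4$. A point is *$\epsilon$-stationary* if $\|\nabla F(w)\|\le\epsilon$. We take $\epsilon\le1/2$.

**Assumption 1.** Every $s(\cdot;a,z)$ is continuously differentiable with $\|\nabla s\|\le1$, and $\nabla F$ is $1$-Lipschitz.

**Assumption 2.** For all $w$ and $i$, $\ \mathbb E_{a,a'}\mathbb E_{z\sim\mathcal S_i}|s(w;a,z)-s(w;a',z)|^{B-1}\le\delta^{B-1}$.

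Other constants in Assumption 1 are handled by rescaling $w$. For $B=3$, Assumption 2 is the condition of [22, Theorem 2].

### 3.1 Dictionary-Free Algorithms

In each iteration, a *dictionary-free algorithm* receives the indices of $B$ distinct images, and fresh views of these images are drawn. Any fixed number of views per image is allowed. The algorithm adaptively chooses up to $n$ parameter vectors. At each of them, it observes $s$ and $\nabla s$ for all pairs of views in the batch. It may be randomized, and its memory and computation are unlimited. An *epoch* consists of $n/B$ iterations in which every image appears once.

This model includes SimCLR and SogCLR, as well as SOX, MSVR and SCENT when they are run with a data loader and in-batch negatives. In our lower bounds, the algorithm may choose the order and grouping of the images. In our upper bounds, every epoch is an independent uniform shuffle.

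### 3.2 A Lower Bound on the Number of Epochs

**Theorem 1.** *There is an absolute constant $C$ for which the following holds with $P=(B\ln n)^C$. Suppose that $n\ge P\epsilon^{-4}$, that $\epsilon\le\tau/P$, and that*
$$\text{(a) }\ \epsilon\le\tau P^{-(B-1)}\qquad\text{or}\qquad\text{(b) }\ P\le e^{1/\tau}.$$
*Consider any dictionary-free algorithm that runs for at most*
$$\frac{\tau}{P}\,\epsilon^{-B/(B-1)}$$
*epochs. There is an instance satisfying Assumption 1, in which all views of an image have the same features, on which its output is $\epsilon$-stationary with probability at most $1/2$.*

**Remark:** Condition (a) covers fixed $B$ and $\tau$ as $\epsilon\to0$ with $n$ polynomial in $1/\epsilon$. Condition (b) covers batch sizes up to $e^{1/(C\tau)}/\ln n$. The proof uses two clusterings that $B$ images cannot distinguish. If the clusters enter the logits with strength $\psi$, the two losses differ by about $\psi^B$. This hides a slope $\psi^{B-1}\approx\epsilon$ over a distance $\psi$. We chain about $\psi^{-B}$ such links, and each link stays hidden until images return in the next epoch. All proofs are in the appendix.

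### 3.3 A Lower Bound on the Error Floor

Images return in every epoch, but views do not. Information hidden in the views can therefore stay hidden forever.

**Theorem 2.** *There is an absolute constant $c>0$ for which the following holds. Let $n\ge B(B+1)$, $0<\delta\le1$ and*
$$\epsilon<\tau\,(c\delta/B)^{B-1}.$$
*Consider any dictionary-free algorithm, with any number of iterations and any rule for selecting batches. There is an instance satisfying Assumptions 1 and 2 on which its output is $\epsilon$-stationary with probability at most $1/2$.*

**Remark:** This theorem does not need the epoch structure. The instance has one parameter and satisfies the uniform bound $|s(w;a,z)-s(w;a',z)|\le\delta$.

### 3.4 TeleCLR and its Convergence

Let $m=B-1$. For each image $i$, we store scalars $u_{i,1},\dots,u_{i,m}$, each of which tracks $1/g$. When $i$ is in the batch, let $a,a'$ be its views, and let $z_1,\dots,z_m$ consist of one view of each other image, in batch order. With $k_l=k(w;a,z_l)$, we compute
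$$v_i=-\nabla s(w;a,a')+\sum_{l=1}^m\Big(k_lu_{i,l}\prod_{l'<l}(1-k_{l'}u_{i,l'})\Big)\nabla s(w;a,z_l),\tag{1}$$
and afterwards update
$$u_{i,l}\leftarrow1+(1-k_l)u_{i,l}.\tag{2}$$

Update (2) is linear. At a fixed normalizer its mean converges to exactly $1/g$, with no vanishing averaging parameter. The weights in (1) telescope to $1-\prod_l(1-k_lu_{i,l})$. Since different scalars use different negatives, their mean errors multiply. We call the resulting method TeleCLR.

> **Algorithm 1: TeleCLR**
>
> **Input:** $w$, a step length $\eta$, and integers $K,R,M,S$. Set all $u_{i,l}=1$.
>
> For each of $K$ epochs, shuffle the data and process the batches in order:
>
> 1. For every image $i$ in the batch, compute (1) and then apply (2).
> 2. In each epoch after the $R$-th, the first $MS$ batches form $M$ consecutive groups of $S$ batches. At the end of a group, let $\bar v$ be the average of its vectors $v_i$. If $\|\bar v\|\le3\epsilon/4$, return $w$. Otherwise set $w\leftarrow w-\eta\bar v/\|\bar v\|$.

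The memory cost is $O(Bn+d)$. Each batch needs at most one backward pass, and views from different batches are never compared.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\delta\le\tau\epsilon^{1/(B-1)}/(64\kappa)$, and that $n\ge\kappa^{CB}\epsilon^{-4}\ln^3(1/\epsilon)$ for a large absolute constant $C$. With the parameters in Appendix D, TeleCLR returns an $\epsilon$-stationary point with probability at least $2/3$ within*
$$K=O\!\left(\frac\kappa\tau\Big(\frac B\tau+\ln\frac1\epsilon\Big)\,\epsilon^{-B/(B-1)}\right)$$
*epochs.*

**Remark:** If the model moves a distance $r$ during the memory span of the scalars, the bias is $O((r+\delta)^{B-1})$. We can thus take $r\approx\epsilon^{1/(B-1)}$, and $F$ decreases by about $\epsilon r$ in that time. If only the mean-square condition of [22] holds, with bound $\delta_2^2$, then for $B\ge3$ Assumption 2 holds with $\delta^{B-1}=2^{B-3}\delta_2^2$. The floor is then $O(\delta_2^2)$, compared with $O(\delta_2)$ in [22].

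Let $K^*$ be the least number of epochs in which some dictionary-free algorithm finds an $\epsilon$-stationary point, with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2. Theorems 1–3 give the following.

**Corollary 1.** *Fix $\tau$, let $n$ lie between $\epsilon^{-5}$ and a fixed power of $1/\epsilon$, and let $\epsilon$ be sufficiently small. There are constants $c,C>0$ such that, for $2\le B\le c\ln(1/\epsilon)/\ln\ln(1/\epsilon)$,*
$$K^*=\widetilde\Theta\big(\epsilon^{-B/(B-1)}\big)\ \text{ if }\ \delta\le c\,\epsilon^{1/(B-1)},\qquad K^*=\infty\ \text{ if }\ CB\epsilon^{1/(B-1)}\le\delta\le1.$$
*Here $\widetilde\Theta$ hides powers of $\ln(1/\epsilon)$, uniformly in $B$.*

### 3.5 TeleCLR for the V2 Objective

The V2 objective $F_{v2}$ of [22] replaces $\mathbb E_a\ln g(w;a)$ by $\ln\mathbb E_ag(w;a)$. To optimize it, we draw $\max(m,2)$ views per image and pair $z_l$ with the $l$-th view of the anchor in (1) and (2).

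**Theorem 4.** *If Assumption 1 holds for $F_{v2}$, then this variant satisfies Theorem 3 for $F_{v2}$ without Assumption 2.*

**Remark:** The two objectives coincide on the instances of Theorem 1. Hence $B/(B-1)$ is also the optimal exponent for V2.

## 4 Extensions

**Smooth similarities.** Variance reduction methods assume that the individual samples are smooth. This assumption is worth a doubling of the batch size.

**Theorem 5.** *Restrict to instances satisfying Assumption 1 in which every $\nabla s(\cdot;a,z)$ is $1$-Lipschitz and all views of an image have the same features. Then Theorem 1 holds with $2B/(2B-1)$ in place of $B/(B-1)$. Conversely, for fixed $B$ and $\tau$ and $n\ge C_{B,\tau}\epsilon^{-4}\ln^3(1/\epsilon)$, some dictionary-free algorithm succeeds with probability at least $2/3$ in $O(\epsilon^{-2B/(2B-1)}\ln(1/\epsilon))$ epochs.*

The algorithm in Theorem 5 stores a gradient for each recent pair. Its purpose is to show that the exponent is exact.

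**Logarithmic batch sizes.** The range of $B$ in Corollary 1 is optimal up to its $\ln\ln(1/\epsilon)$ factor. Freezing all scalars at $1$ turns (1) into a truncated Neumann series, as in [5].

**Corollary 2.** *Suppose Assumption 1 holds, $B\ge1+\kappa\ln(16/\epsilon)$, and $n\ge CB^2\epsilon^{-5}\ln(1/\epsilon)$. Then one epoch suffices to find an $\epsilon$-stationary point with probability at least $2/3$, for any augmentations.*

An algorithm allowed to keep an anchor view over consecutive iterations could form the same estimator one negative at a time. The restriction in Section 3.1 is therefore essential to both lower bounds.

## 5 Conclusion

In this paper, we have determined the optimal epoch complexity and error floor of dictionary-free global contrastive learning on large datasets. For fixed $B$ and $\tau$, the best gradient norm after $K$ epochs is $\widetilde\Theta(K^{-1+1/B}+\delta^{B-1})$.

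These are worst-case results about stationarity, and we have not evaluated TeleCLR empirically. Theorem 1 uses high-dimensional features and does not cover sampling with replacement. Theorem 3 needs $n$ exponential in $B/\tau$, and it moves the parameters during only part of each epoch. The optimal rate for smaller $n$ and the optimal dependence on $\tau$ are not determined here.

## A Notations in the Proofs

We write $\mathrm{poly}$ for a positive quantity bounded by $(B\ln n)^{c}$, where the absolute constant $c$ may change between occurrences. It never depends on the exponent $C$ in $P$. We choose $C$ last, so $\mathrm{poly}/P$ is as small as needed. Matrix norms are operator norms. Auxiliary symbols are local to each proof.

Besides Hoeffding's inequality, we use the following case of [15, Theorem 3.5]. If $X_1,\dots,X_S$ are martingale differences in a Hilbert space with $\|X_j\|\le b$, then
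$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2e^{-t^2/(2Sb^2)}.\tag{3}$$

## B Proof of Theorem 1

Set
$$N=B+1,\qquad D=\lceil192\ln n\rceil,\qquad T=\lfloor\tau\epsilon^{-B/(B-1)}/P\rfloor.$$
The hypotheses give $1\le T\le\epsilon^{-2}/P$ and $\sqrt{T/n}\le\epsilon/P$. The instance has $T$ links, each hiding $D$ signs.

### B.1 Hiding one sign

For $\sigma=\pm1$, let $\phi_1,\dots,\phi_N$ be the solutions of $\cos N\phi=\sigma$ in $[0,2\pi)$. For integers $j\ge0$,
$$\frac1N\sum_{c=1}^N\cos j\phi_c=\begin{cases}\sigma^{j/N}&\text{if }N\mid j,\\0&\text{otherwise.}\end{cases}\tag{4}$$
Hence $\pi^\sigma_c=(1-\cos\phi_c)/N$ is a probability vector. Define functions $V$ and $H$ of $\psi\ge0$ by
$$\sum_c\pi_c^\sigma\ln\big(1+(e^\psi-1)\pi_c^\sigma/D\big)=V(\psi)+\sigma H(\psi).\tag{5}$$

**Lemma 1.**

1. *The pattern of equalities among at most $B$ independent draws from $\pi^\sigma$ has a law that does not depend on $\sigma$.*
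2. *We have $V(0)=H(0)=H'(0)=0$ and $|H''|\le1$. For $\psi>0$, we have $H'>0$ and $(\ln H')'\le B(1+1/\psi)$.*
3. *There is $\psi_*$ with $e^{\psi_*}\le\mathrm{poly}$ and $H'(\psi_*)\ge1/\mathrm{poly}$, such that $1/\mathrm{poly}\le\psi/H'(\psi)^{1/(B-1)}\le\mathrm{poly}$ on $(0,\psi_*]$.*

*Proof.* By (4), the power sums $\sum_c(\pi_c^\sigma)^j$ with $j\le B$ do not depend on $\sigma$. For any partition of the draws, the probability that the draws agree within each part is a product of these sums. By Möbius inversion, these probabilities determine the law of the pattern. This proves part 1.

Define $\rho\in[0,1)$, an increasing function of $\psi$, by
$$b:=\frac{e^\psi-1}{ND}=\frac{2\rho}{(1-\rho)^2}.$$
Then $1+b(1-\cos\phi)=(1-2\rho\cos\phi+\rho^2)/(1-\rho)^2$, whose logarithm is
$$-2\ln(1-\rho)-2\sum_{j\ge1}\frac{\rho^j}{j}\cos j\phi.$$
After multiplication by $1-\cos\phi$, the coefficient of $\cos j\phi$ for $j\ge2$ is
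$$\frac{\rho^{j-1}}{j-1}-\frac{2\rho^j}j+\frac{\rho^{j+1}}{j+1}=\int_0^\rho t^{j-2}(1-t)^2\,dt.$$
By (4), $H$ is the sum of these coefficients over the odd multiples of $N$. Using $db/d\rho=2(1+\rho)/(1-\rho)^3$, we obtain
$$H=\int_0^\rho\frac{t^{B-1}(1-t)^2}{1-t^{2N}}\,dt,\qquad H'=\frac{e^\psi\rho^{B-1}(1-\rho)^4}{2ND(1+\rho)(1+\rho+\dots+\rho^{2N-1})}.$$
Since $\rho=b(1-\rho)^2/2$, the derivative $H'$ equals $e^\psi(e^\psi-1)^{B-1}$ times a positive decreasing function. This gives the bound on $(\ln H')'$. Each logarithm in (5) has second derivative in $[0,1/4]$, so $|H''|\le1$. Part 2 follows.

Let $\psi_*$ correspond to $\rho=1-1/B$, so that $e^{\psi_*}\le1+2B^2ND$. On $(0,\psi_*]$, the ratios $\psi/\rho$ and $H'/\rho^{B-1}$ lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. Together with $(1-1/B)^{B-1}\ge1/e$, this proves part 3. ∎

Let $Q\ge1$ be a $\mathrm{poly}$ that we fix in B.3. Put
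$$\omega=\frac1{4B(1+\psi_*)},\qquad\zeta=\frac{16DQ\epsilon}{\tau\omega},\qquad\psi_0=\min\{\psi:H'(\psi)=\zeta\},\qquad\lambda=Q\psi_0.$$
The point $\psi_0$ exists because $\zeta\le\mathrm{poly}/P\le H'(\psi_*)$. Lemma 1 gives $\psi_0\le\mathrm{poly}\cdot(\epsilon/\tau)^{1/(B-1)}$ and
$$\epsilon/\tau\le\zeta\le\psi_0\le\psi_*,\qquad\tau\zeta\psi_0T\le\mathrm{poly}/P,\qquad\tau\psi_0\le1/8.\tag{6}$$
For the last inequality, use $\psi_0\le\mathrm{poly}/P$ in case (a), and $\tau\psi_*\le\ln(\mathrm{poly})/\ln P$ in case (b).

Let $h(y)=H(\psi_0y)/(\zeta\psi_0)$. Then
$$h(0)=0,\qquad0\le h'\le1\ \text{ on }[0,1],\qquad h'\ge1/2\ \text{ on }[1-\omega,1].\tag{7}$$
The last bound holds because $\ln H'$ increases by at most $B\omega(\psi_0+2)\le1/2$ between any point of $[(1-\omega)\psi_0,\psi_0]$ and $\psi_0$.

### B.2 A periodic chain

Since $F$ is bounded, it has approximate stationary points in ascent directions as well as descent directions. We must hide all of them, and we do so with a periodic function of $x\in\mathbb R^{T\times D}$.

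Fix a smooth, odd, nondecreasing function $q$ with $q(y)=1$ for $y\ge1$. Let $\Lambda\ge1$ be a large absolute constant and $\nu=\omega/(8\Lambda)$. Define
$$\alpha(y)=1-\frac\omega2(1+\sin2y),\qquad q_\pm(y)=q\Big(\frac{\sin y}\nu\Big)\frac{1\pm q(2\cos y)}2,\qquad\Gamma(y)=\frac{1+q(8y-3)}2.$$
Thus $\Gamma=0$ on $(-\infty,1/4]$ and $\Gamma=1$ on $[1/2,\infty)$.

Given signs $\sigma_{t,j}$, define for $1\le t<T$
$$c_t^\pm=\frac1D\sum_j\sigma_{t,j}q_\pm(x_{t,j}),\qquad\Gamma_t^\pm=\Gamma(c_t^\pm),$$
$$\theta_t=\frac\pi2\big(1-(1-\Gamma_t^+)(1-\Gamma_t^-)\big),\qquad G_t=\sin^2\theta_t,$$
and set $G_0=1$. The gate $G_t$ switches on link $t+1$. The chain is
$$\Phi(x)=\frac1D\sum_{t=1}^T\sum_{j=1}^D\Big[\sigma_{t,j}h\big(G_{t-1}\alpha(x_{t,j})\big)-\Lambda\cos x_{t,j}\Big]-2\sum_{t=1}^{T-1}(\Gamma_t^+-\Gamma_t^-).$$

**Lemma 2.** *If $\|\nabla\Phi(x)\|\le\omega/(8D)$, then $\sigma_{t,j}\sin x_{t,j}\ge\nu$ for all $t,j$.*

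*Proof.* We use induction on $t$, assuming $G_{t-1}=1$. Write $y=x_{t,j}$ and $\sigma=\sigma_{t,j}$. Then
$$\sigma D\,\partial_y\Phi=\Lambda\sigma\sin y+h'(\alpha(y))\alpha'(y)+(W^+-2)\Gamma'(c_t^+)q_+'(y)+(W^-+2)\Gamma'(c_t^-)q_-'(y).$$
Here $W^\pm$ is the derivative of the terms of link $t+1$ with respect to $\Gamma_t^\pm$, so $|W^\pm|\le\pi/2$ by (7). For $t=T$, the last two terms are absent.

If $|\sin y|>1/2$, then $q(\sin y/\nu)$ is locally constant. The last three terms are then bounded by an absolute constant independent of $\Lambda$. For large $\Lambda$, this contradicts the hypothesis.

Hence $|\sin y|\le1/2$. In this region $q(2\cos y)$ is locally constant, $q_+'\ge0$ and $q_-'\le0$. The last two terms are therefore nonpositive. Also $\alpha'(y)\le-\omega/2$, so (7) yields
$$-\omega/8\le\Lambda\sigma\sin y-\omega/4,$$
which is $\sigma\sin y\ge\nu$. As this holds for every $j$, for $t<T$ we have $c_t^++c_t^-=1$. One of the two is at least $1/2$, and so $G_t=1$. ∎

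### B.3 The contrastive instance

Draw all signs independently and uniformly. Given the signs, draw for each image $i$ and link $t$ an independent type $y_{i,t}=(j,c)$. Its label $j$ is uniform in $\{1,\dots,D\}$, and $c\sim\pi^{\sigma_{t,j}}$. Define
$$A_t=G_{t-1}\prod_{t\le t'<T}(1-G_{t'}),\qquad\psi_{t,j}=\psi_0A_t\alpha(x_{t,j}),\qquad f(x;y,y')=\sum_{t=1}^T\psi_{t,j(y_t)}\mathbf 1[y_t=y'_t].$$
The $A_t$ sum to $1$, so $0\le f\le\psi_0$. Let
$$U(x)=\mathbb E_y\ln\mathbb E_{y'}e^{f(x;y,y')},\qquad U_n(x)=\frac1n\sum_i\ln\Big(\frac1{n-1}\sum_{i'\ne i}e^{f(x;y_i,y_{i'})}\Big).$$
By independence across links and (5),
$$U=\frac1D\sum_{t,j}\big[V(\psi_{t,j})+\sigma_{t,j}H(\psi_{t,j})\big].\tag{8}$$

Set $x=w/\lambda$ and
$$\beta=\tfrac12+\tau(\zeta\psi_0\Phi-U).$$
Since $|\Phi|=O(T)$, (6) gives $\beta\in[1/4,5/8]$. Every view of image $i$ receives the same unit vector, built from orthogonal coordinates as follows:

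- It has entry $\sqrt\beta$ in a coordinate common to all images.
- For each $t$, it has entry $\sqrt{\tau\psi_{t,j(y_{i,t})}}$ in a coordinate indexed by $(t,y_{i,t})$.
- Its remaining squared norm, which is at least $1/4$, lies in a coordinate used only by image $i$.

Distinct images then have similarity $\beta+\tau f$, and
$$F(w)=\tau\zeta\psi_0\Phi(x)+\tau(U_n-U)(x)-3/2.\tag{9}$$

**Lemma 3.** *The following bounds on derivatives in $x$ hold for $p=1,2$, with factors $\mathrm{poly}$ that do not depend on $Q$:*
$$\|\nabla^pf\|,\ \|\nabla^pU\|\le\mathrm{poly}\cdot\psi_0,\qquad\|\nabla\Phi\|\le\mathrm{poly}\cdot\sqrt T,\qquad\zeta\psi_0\|\nabla^2\Phi\|\le\mathrm{poly}\cdot\psi_0^2.$$
*Moreover, with probability at least $1/2$,*
$$\sup_x\|\nabla^p(U_n-U)\|\le\mathrm{poly}\cdot\psi_0\sqrt{T/n}\qquad(p=1,2).\tag{10}$$

*Proof.* The function $\Phi$ is a sum of $T$ terms, each involving at most two consecutive blocks of $x$. Its bounds follow from (7), $|h''|\le\psi_0/\zeta$ and $\zeta\le\psi_0$.

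Let dots denote derivatives along a unit direction. Since $\theta_t$ depends only on block $t$, we have $\|\dot\theta\|,\|\ddot\theta\|\le\mathrm{poly}$. Consider the unit vector
$$\Psi=\bigotimes_{t=1}^{T-1}(\cos\theta_t,\sin\theta_t).$$
Each factor is orthogonal to its derivative, so $\|\dot\Psi\|=\|\dot\theta\|$ and $\|\ddot\Psi\|\le\|\ddot\theta\|+\sqrt3\|\dot\theta\|^2$. Index the coordinates of $\Psi$ by bit strings. Then $A_t$ is the squared norm of the coordinates whose last $1$ is in position $t-1$, with the zero string giving $A_1$. Therefore
$$\sum_t|\dot A_t|\le2\|\dot\Psi\|,\qquad\sum_t|\ddot A_t|\le2\|\dot\Psi\|^2+2\|\ddot\Psi\|.$$
The bounds on $f$ follow.

Let $Z_p(y)$ be the mean over $y'$ of the $p$-th directional derivative of $e^f$. Then
$$\dot U=\mathbb E_y[Z_1/Z_0],\qquad\ddot U=\mathbb E_y\big[Z_2/Z_0-(Z_1/Z_0)^2\big].$$
We have $1\le e^f\le\mathrm{poly}$, and the first two derivatives of $e^f$ are bounded by $\mathrm{poly}\cdot\psi_0$. This gives the bounds on $U$.

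The same formulas hold for $U_n$ with empirical averages. Fix the signs, a point $x$ and a direction. Apply Hoeffding's inequality to the $3n$ inner averages, conditionally on the anchor's type, and to the two outer averages of the population ratios. With probability at least $1-O(n)e^{-\Omega(L)}$, both directional derivatives of $U_n-U$ are bounded by $\mathrm{poly}\cdot\psi_0\sqrt{L/n}$.

These derivatives are $2\pi$-periodic in each coordinate of $x$. They are also $\psi_0n^{O(1)}$-Lipschitz in $x$ and in the direction. A net with $n^{O(DT)}$ elements therefore suffices, and taking $L$ to be a large multiple of $DT\ln n$ proves (10). ∎

Call the instance *good* if (10) holds. Passing to $w=\lambda x$, a good instance satisfies
$$\|\nabla_ws\|\le\frac{\mathrm{poly}}Q+\mathrm{poly}\cdot\epsilon\sqrt T,\qquad\|\nabla_w^2F\|\le\frac{\mathrm{poly}}{Q^2}+\frac{\mathrm{poly}\cdot\epsilon}{P\psi_0},\qquad\|\tau\nabla_w(U_n-U)\|\le\frac{\mathrm{poly}\cdot\epsilon}P.$$
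Choose $Q$ so that the terms containing $Q$ are at most $1/2$, and then choose $C$. Since $\epsilon\sqrt T\le P^{-1/2}$ and $\epsilon\le\psi_0$, Assumption 1 holds, and the third quantity is at most $\epsilon$.

The first term of (9) has gradient $(16D\epsilon/\omega)\nabla\Phi(x)$. By Lemma 2, every $\epsilon$-stationary point of a good instance satisfies
$$\operatorname{sign}(\sin x_{T,j})=\sigma_{T,j}\quad\text{for all }j.\tag{11}$$

### B.4 One link per epoch

We may assume the algorithm runs for exactly $T$ epochs. Let $s^{(e)}$ be the similarity obtained by replacing $\Gamma_t^\pm$ by $0$ for all $t\ge e$. In the *truncated run*, the queries of epoch $e$ are answered using $s^{(e)}$.

In $s^{(e)}$, we have $A_e=G_{e-1}$, and $A_t=G_{t-1}=0$ for $t>e$. By (8) and the definition of $h$, the terms containing $\sigma_e$ cancel in $\zeta\psi_0\Phi-U$, and the terms containing later signs vanish. The truncated $\beta$ thus depends only on $\sigma_1,\dots,\sigma_{e-1}$. On a batch, the entire function $s^{(e)}$ is determined by:

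- the signs and types of the links before $e$;
- the labels of the types $y_{i,e}$ in the batch and the pattern of equalities among these types.

The types of link $e$ are not consulted before epoch $e$, and each is consulted in exactly one batch of that epoch. Conditionally on the signs, the earlier links and the past, the next batch therefore has fresh independent types. Applying Lemma 1(1) within each label shows that its labels and equality pattern have a law independent of the signs. By induction over batches, the truncated transcript through epoch $e$ is independent of $(\sigma_e,\dots,\sigma_T)$.

For a query in epoch $e$ and $t\ge e$, Hoeffding's inequality now gives $\Pr(c_t^\pm\ge1/4)\le e^{-D/32}\le n^{-6}$. There are at most $n^3$ queries and $T\le n$ links. Except with probability $2n^{-2}$, all these values are below $1/4$. In that case $s=s^{(e)}$ in a neighborhood of every query of epoch $e$, so the true and truncated runs coincide.

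The truncated output is independent of $\sigma_T$, and so it satisfies (11) with probability at most $2^{-D}$. Good instances have probability at least $1/2$. Hence some good instance has success probability at most $2(2n^{-2}+2^{-D})\le1/2$. ∎

## C Proof of Theorem 2

**The instance.** Let $n_1=\lfloor n/(B+1)\rfloor$ and $n_0=n-Bn_1\in[n_1,2n_1]$. We assign a vector $v(a)\in\mathbb R^B$ to each view.

- For each $j\le B$, there are $n_1$ *landmark* images, all of whose views have $v=e_j$.
- The other $n_0$ images are *probes*. A view of a probe has $v=\xi/B$, where $\xi$ is uniform on the strings in $\{\pm1\}^B$ with product $\sigma$.

The sign $\sigma$ is unknown. For functions $\psi,\beta$ of $w\in\mathbb R$ that do not depend on $\sigma$, a view of image $i$ has the features
$$E(w;a)=\Big(\sqrt{\tau\psi}\,v(a),\ \sqrt\beta,\ \sqrt{1-\beta-\tau\psi\|v(a)\|^2}\;e_i\Big)\in\mathbb R^B\times\mathbb R\times\mathbb R^n.$$

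A batch containing a probe has at most $B-1$ landmarks, so it misses some landmark type $j$. Negating $\xi_j$ in all its probe views exchanges the two values of $\sigma$ and preserves every similarity at every $w$. A batch without probes does not depend on $\sigma$. Since views are fresh, the algorithm's output has the same law for both signs. It remains to choose $\psi$ and $\beta$ so that the two instances have no common $\epsilon$-stationary point.

**The dependence on $\sigma$.** Write
$$F_\sigma=\beta-2+\tau\big(V(\psi)+\sigma H(\psi)\big).$$
For each sign, $V+\sigma H$ is an average of log-moment generating functions of variables in $[-1,1]$, plus a linear alignment term of slope at most $1/B$. Hence $V(0)=0$, $|V'|\le3/2$ and $|H''|\le1$.

Each $\xi_j$ is a uniform sign, so the alignment term and the landmarks' normalizers do not depend on $\sigma$. Up to a factor independent of $\xi$ and $\sigma$, the normalizer of a probe view is $1+\theta\sum_j\xi_j$, where
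$$\theta=\frac{\sinh(\psi/B)}{B\cosh(\psi/B)+\frac{n_0-1}{n_1}\mathbb E_{\xi'}e^{\psi\xi^\top\xi'/B^2}}.$$
The expectation here is independent of $\xi$ and $\sigma$, because $(\xi_j\xi'_j)_j$ is uniform on the strings with product $1$. For $\psi\le1/8$, the denominator lies in $[B,3B]$ and has derivative at most $2$ in absolute value. Therefore
$$\theta\ge\frac\psi{3B^2},\qquad\theta'\ge\frac1{18B^2},\qquad B\theta<1.$$

The law of $\xi$ has density $1+\sigma\prod_j\xi_j$ with respect to the uniform law. Let $W$ be a sum of $B$ independent uniform variables on $[-1,1]$. Writing each of the $B$ central differences as an integral gives
$$H=\frac{n_0}n\,\mathbb E_{\rm unif}\Big[\prod_j\xi_j\cdot\ln\Big(1+\theta\sum_j\xi_j\Big)\Big]=\frac{n_0}n(-1)^{B-1}(B-1)!\;\mathbb E\Big(\frac\theta{1+\theta W}\Big)^B.$$
In particular, $H'(0)=0$. By Jensen's inequality, $\mathbb E(1+\theta W)^{-B-1}\ge1$. Using $B!\ge(B/e)^B$, we get an absolute constant $c'>0$ with
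$$|H'(\psi)|\ge\frac{B!\,\theta^{B-1}\theta'}{B+1}\ge(c'\psi/B)^{B-1}.\tag{12}$$

**Separating the stationary points.** With $x=w/\delta$, choose
$$\psi=\frac\delta{24}(2+\sin2x),\qquad\beta=\frac12-\tau V(\psi)-2\epsilon\delta\cos x.$$
For small $c$, we have $\epsilon\le\delta/32$. Then $\beta\in[1/4,3/4]$ and $\psi\le1/8$, so the features are well defined. All similarities are $1$-Lipschitz. Changing a view changes its similarity to another image by at most $2\tau\psi/B\le\delta$. Moreover,
$$F_\sigma'(w)=2\epsilon\sin x+\frac{\sigma\tau}{12}H'(\psi)\cos2x,\qquad|F_\sigma''|\le\frac{2\epsilon}\delta+\frac1{144}+\frac1{48}\le1.$$
Both assumptions therefore hold.

Suppose $|F'_+(w)|\le\epsilon$ and $|F'_-(w)|\le\epsilon$. Adding the two derivatives gives $|\sin x|\le1/2$, and hence $\cos2x\ge1/2$. Subtracting them gives $\tau|H'(\psi)|\le24\epsilon$. Since $\psi\ge\delta/24$, this contradicts (12) when $c$ is small. ∎

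## D Proof of Theorem 3

Set
$$G=3\kappa^m,\qquad\ell=(\epsilon/16)^{1/m},\qquad r=\tau\ell/8,\qquad R=\lceil\kappa\ln(64mG/\epsilon)\rceil,$$
$$M=\Big\lceil\frac{2r}{(R+1)\epsilon}\Big\rceil,\qquad\eta=\frac r{(R+1)M},\qquad K=R+1+\Big\lceil\frac{16(R+1)}{r\epsilon}\Big\rceil,\qquad S=\Big\lceil\frac{512G^2}{\epsilon^2}\ln(6KM)\Big\rceil.$$
Then $\eta\le\epsilon/2$ and $M\le1/\epsilon$. The parameters travel a distance of at most $r$ during any $R+1$ consecutive epochs.

Update (2) preserves the interval $[0,\kappa]$. For scalars in this interval, $\|v_i\|\le G$, and $v_i$ is $2\kappa^{m-1}$-Lipschitz in each scalar. We first bound the bias under independent sampling, and then transfer the bound to shuffled data.

**Lemma 4.** *Suppose image $i$ is visited at fixed points $w_1,\dots,w_R$ within distance $r$ of $w$, and then at $w$. Suppose its scalars start at $0$, and that all its views and all negatives $z_l\sim\mathcal S_i$ are independent. At the last visit,*
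$$\|\mathbb Ev_i-\nabla F_i(w)\|\le\big(e^{-R/\kappa}+(e^{r/\tau}-1)+\kappa\delta/\tau\big)^m\le\epsilon/16.$$

*Proof.* Condition on the anchor's views, and write $g_e=g(w_e;a_e)$ and $g=g(w;a)$. The $m$ scalars are now independent, with a common mean $\mu$. Put $\Delta=1-g\mu$. Since $\mathbb E[k_l\nabla s(w;a,z_l)]=\tau\nabla g$, the sum in (1) has mean
$$\tau\nabla g\cdot\mu\sum_{l=1}^m\Delta^{l-1}=(1-\Delta^m)\,\tau\nabla\ln g.\tag{13}$$
As $\|\tau\nabla\ln g\|\le1$, the bias is at most $\mathbb E|\Delta|^m$.

At visit $e$, update (2) maps $\Delta$ to $(1-g_e)\Delta+g_e-g$. Starting from $\Delta=1$, we obtain
$$\Delta=\prod_e(1-g_e)+\sum_eb_e(g_e-g),\qquad b_e=\prod_{e'>e}(1-g_{e'}).$$
Here $\sum_eb_eg_e\le1$ and $\sum_eb_e\le\kappa$. Split
$$g_e-g=\big[g_e-g(w;a_e)\big]+\big[g(w;a_e)-g(w;a)\big].$$
The first bracket is bounded by $(e^{r/\tau}-1)g_e$, because $\ln g$ is $1/\tau$-Lipschitz. The second has $L^m$ norm at most $\delta/\tau$, by Assumption 2 and Jensen's inequality. Minkowski's inequality gives the first claimed bound. Each of its three terms is at most $\ell/4$, which gives the second. ∎

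Call a batch *active* if it belongs to one of the groups in Algorithm 1. Just before an active batch, we *expose* all earlier active batches. For each image in such a batch, we also expose all previous batches containing that image. Exposing a batch reveals its position, its images and its views. Let $\mathcal F$ be the resulting $\sigma$-field.

These $\sigma$-fields increase with time. By induction, all earlier active estimators and all parameter vectors used so far, including the current $w$, are $\mathcal F$-measurable.

**Lemma 5.** *Let $i$ be the image in any fixed position of the current active batch. Then $\|\mathbb E[v_i\mid\mathcal F]-\nabla F(w)\|\le\epsilon/8$.*

*Proof.* The exposed batches can be found one at a time, by asking either for the batch at a given position or for the batch containing a given image. Given $\mathcal F$, the epochs therefore remain independent. In each of them, the unexposed images fill the unexposed positions in uniformly random order, with fresh views.

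A batch is exposed only because of an active batch in the same or a later epoch. Thus each of the last $R+1$ epochs has at most $X=(R+1)MSB^2$ exposed images. The law of $i$ is within total variation distance $X/n$ of uniform. Except with probability $O(RX/n)$, the image $i$ is unexposed in all these epochs.

Condition on such an $i$ and on its positions in these epochs. This fixes the parameters at its last $R$ visits, and they lie within distance $r$ of $w$. In each epoch, its $m$ companions are drawn without replacement from the other unexposed images. Their law is within total variation distance $m(X+m)/(n-1)$ of independent uniform sampling from all images other than $i$.

Resetting the scalars to $0$ before these $R$ visits changes each current scalar by at most $\kappa e^{-R/\kappa}$. It therefore changes $v_i$ by at most $mGe^{-R/\kappa}\le\epsilon/64$. Applying Lemma 4 and averaging over $i$, we bound the bias by
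$$\frac\epsilon{16}+\frac\epsilon{64}+O\Big(\frac{GR^2B^3MS}n\Big).$$
Since $M\le1/\epsilon$ and $S=O(G^2R/\epsilon^2)$, the assumption on $n$ makes the last term at most $\epsilon/32$. It also ensures $MS\le n/B$. ∎

Apply (3), with $b=2G$, to the centered batch averages within a group. By Lemma 5 and a union bound over at most $KM$ groups, with probability at least $2/3$ every group satisfies
$$\|\bar v-\nabla F(w)\|\le\epsilon/4.$$
On this event, any returned point is $\epsilon$-stationary. If a group does not return, then $\nabla F(w)^\top\bar v/\|\bar v\|\ge\epsilon/2$, and its step decreases $F$ by at least
$$\eta\epsilon/2-\eta^2/2\ge\eta\epsilon/4.$$
If the algorithm never returned, $F$ would decrease by at least $(K-R)r\epsilon/(4(R+1))>4$, which is impossible. ∎

## E Proofs of Theorem 4 and Corollary 2

**Theorem 4.** Under the sampling of Lemma 4, the $m$ pairs in a visit are now independent without conditioning on the anchor's views. Its proof applies with $\bar g_i(w)=\mathbb E_ag(w;a)$ in place of $g(w;a)$. Then (13) gives the gradient of $F_{v2}$, and the term containing $\delta$ is absent. The rest of Appendix D is unchanged. ∎

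**Corollary 2.** Freeze all scalars at $1$. The weights in (1) are then nonnegative and sum to at most $1$, so we can take $G=2$. Under independent sampling, (13) bounds the bias by $(1-1/\kappa)^m\le\epsilon/16$.

Use $R=0$, $K=1$, $\eta=\epsilon/2$, $M=\lceil32/\epsilon^2\rceil+1$, and $S$ as in Appendix D. At most $MSB$ images are exposed, so shuffling adds a bias of $O(B^2MS/n)\le\epsilon/16$. The final argument of Appendix D now applies, since $M\eta\epsilon/4>4$. ∎

## F Proof of Theorem 5

**Lower bound.** In Appendix B, change the parameters to
$$\lambda=Q\sqrt{\psi_0},\qquad\zeta=(Q'\epsilon/\tau)^{(2B-2)/(2B-1)},\qquad T=\lfloor\tau\epsilon^{-2B/(2B-1)}/P\rfloor,$$
where $Q'$ is a $\mathrm{poly}$ chosen after $Q$.

By Lemma 1(3), $\psi_0$ is within a factor $\mathrm{poly}$ of $\zeta^{1/(B-1)}$. Hence, for large $Q'$,
$$16D\epsilon/\omega\le\tau\zeta\psi_0/\lambda\le\mathrm{poly}\cdot\epsilon,\qquad\tau\zeta\psi_0T\le\mathrm{poly}/P.$$
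We also have $\zeta\le\mathrm{poly}\cdot P^{-2/3}$, so $\psi_0$ exists. In case (a), $\psi_0\le\mathrm{poly}\cdot P^{-2/3}$, and case (b) is unchanged. Thus (6) still holds.

By Lemma 3, the Hessians in $w$ of all similarities, and of $F$ on a good instance, are now at most $\mathrm{poly}/Q^2\le1$. The gradient bounds in B.3 remain valid because $\psi_0\le\mathrm{poly}$. So (11) holds, and B.4 completes the proof.

**Upper bound.** The normalizer now depends only on the image, and we write it as $g(w)$. Run Algorithm 1 with a window of $2R+1$ past epochs in place of $R$, and with
$$r=c\tau\epsilon^{1/(2m+1)},\qquad R=\lceil\kappa\ln(\tau/r^2)\rceil.$$
For every pair visited in the window, store $s$, $\nabla s$ and the point $w_e$. At the current point $w$, let $\tilde s$ be $s+\nabla s^\top(w-w_e)$ clipped to $[-1,1]$, and let $\tilde k=e^{(\tilde s-1)/\tau}$. By smoothness, $\tilde s$ is within $r^2/2$ of the similarity of that pair at $w$.

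For the current anchor, compute the following:

- $u_1,\dots,u_m$, by running (2) from $0$ over its last $R$ visits with the values $\tilde k$;
- $u_0$, in the same way, from one pair in each of the preceding $R$ visits;
- $y=k\nabla s$, for one pair from the visit before those.

Use the estimator (1) plus the correction $u_0y\prod_{l=1}^m(1-k_lu_l)$. It is bounded by $G=4\kappa^{m+1}$.

Consider the independent sampling of Lemma 4. Each $\mathbb E\tilde k$ is within a factor $e^{r^2/(2\tau)}$ of $g(w)$. The recursion in that lemma bounds both $\Delta=1-g\,\mathbb Eu_1$ and $\Delta_0=1-g\,\mathbb Eu_0$ by $2r^2/\tau$ in absolute value.

If $y$ was recorded at $w'$, then
$$\mathbb E[u_0y]=(1-\Delta_0)\frac{g(w')}{g(w)}\,\tau\nabla\ln g(w').$$
Since $\tau\ln g$ is $1$-Lipschitz and $O(1/\tau)$-smooth, this vector is within $O(r/\tau)$ of $\tau\nabla\ln g(w)$. By (13) and independence, the bias is
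$$|\Delta|^m\,\big\|\mathbb E[u_0y]-\tau\nabla\ln g(w)\big\|\le(2r^2/\tau)^m\,O(r/\tau)\le\epsilon/16$$
for small $c$. Lemma 5 and the descent argument apply to the longer window, with no resetting error. They give
$$K=O\Big(\frac R{r\epsilon}\Big)=O\big(\epsilon^{-2B/(2B-1)}\ln(1/\epsilon)\big).\qquad∎$$
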